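# Multi-View Kernel Consensus at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Several sensors may observe the same hidden parameters through different non-linear maps, each with its own interference. A kernel for such data should depend only on the distance $R$ between the hidden parameters. Salhov et al. showed that the smallest Mahalanobis distance among $\zeta$ views tends to $R^2$ as $\zeta\to\infty$, up to a fourth-order remainder. With $k$-dimensional interference, this rule has an error of order $\zeta^{-2/k}$, even for linear maps.

In this paper, we replace the minimum by a semidefinite program that also uses a few samples recorded just before the pair. With $n\le k+2$ samples in total, the rate becomes $\zeta^{-4/(2k+2-n)}$, so $k$ extra samples square it. For affine views, they give exact recovery from finitely many views. For maps with $s$ bounded derivatives, a fixed number of extra samples gives the rate $\zeta^{-(s+1)/k}$ and reduces the remainder to $R^{s+1}$. The rates hold when the extra samples are closely spaced in time, and we prove matching lower bounds.

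## 1 Introduction

Kernel methods, such as diffusion maps [2], build a representation of a dataset from pairwise distances. These distances are distorted when the data are an unknown non-linear function of the parameters of interest. Singer and Coifman [3] showed that local covariances correct the distortion when the parameters are Itô processes. Their Mahalanobis distance equals the squared distance between the parameters up to a fourth-order term. Versions for manifolds and for Wasserstein spaces appear in [4, 5].

Salhov et al. [1] considered $\zeta$ views that share a process $\theta$, called the consensus. Each view also contains an interference of dimension at most $k$, which inflates its Mahalanobis distance. Their main result [1, Proposition 3.2] states that the minimum over the views tends to $R^2=\|\theta_i-\theta_j\|^2$, up to the fourth-order remainder, as $\zeta\to\infty$. It gives no rate.

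The minimum is accurate only if some interference nearly returns to its earlier value. For two samples at time lag $T$, this leaves an error of order $T\zeta^{-2/k}$ (Section 5). We use instead the fact that the increments of a $k$-dimensional interference have a Gram matrix of rank at most $k$. With $k+1$ increments, every view measures the Gram matrix of the consensus without interference in some unknown direction. A semidefinite program combines these measurements.

Common variables have been studied in several other ways. Diffusion operators are fused in [6, 7], and non-linear canonical correlation analysis (CCA) is analyzed in [8, 9]. Isometric coordinates for one view are learned from local covariances in [10, 11]. These methods rely on many samples, whereas here and in [1] the number of samples is fixed. In linear models, the common subspace can be found by intersection [12]. This needs more than $d+k$ increments, where $d$ is the dimension of $\theta$.

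Apart from [1], the closest work is the local CCA of Yair and Talmon [13]. It recovers $R^2$ from two views, with an error of fourth order in the distance between the observations. It requires local cross-covariances between views, which are not among the inputs of [1]. Their formula, applied in the view where the two observations are closest, would have an error of order $R^4+(T\zeta^{-2/k})^2$. We reach this accuracy without cross-covariances, and we surpass it for smoother views.

We use $n$ samples: the pair and $n-2$ earlier samples, spaced at most $\tau$ apart in time. Two cases are considered.

1. **The views have three bounded derivatives**, as the expansion in [1] requires. For $n=k+2$, Theorem 3.4 bounds the error by a constant times
$$R^4+\tau^2+(T\zeta^{-2/k})^2 .$$
For affine views the error is zero. The theorem also covers every smaller $n$, and for $n=2$ it is the result of [1] with a rate.
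2. **The views have $s\ge3$ bounded derivatives.** For a number $n$ that depends only on $s,d,k$, Theorem 4.2 bounds the error by a constant times
$$R^{s+1}+\tau^{(s+1)/2}+(T\zeta^{-2/k})^{(s+1)/2}.$$

For small $\tau$, the dependence of both displays on $\zeta$ and $T$ is optimal among estimators that use these $n$ samples. This holds even for Brownian interference and known cross-covariances. For $n\le k+1$, optimality is proved over the wider class of interferences that our upper bound allows.

Several tools come from elsewhere. Maximizing the trace of a Gram matrix is the idea of maximum variance unfolding [14]. Our analysis of the program uses the small-ball method [15], much as in convex phase retrieval [16]. Recovering a map from its metric by a linear differential equation is classical [17]. The lower bounds use Le Cam's two-point method [18].

Section 2 formulates the problem. Sections 3 and 4 treat cases 1 and 2. Section 5 proves the lower bounds, Section 6 works out an example, and Section 7 concludes.

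## 2 Problem Formulation

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the pseudoinverse and $\preceq$ for the positive semidefinite order. The standard Gaussian measure on a space of matrices is $\gamma$.

Samples are taken at known times $t_1<\dots<t_n$ in $[0,1]$. Any finite duration reduces to this case by Brownian scaling. At time $t_i$, the consensus is $\theta_i\in\mathbb R^d$ and the interference of view $l$ is $\psi_{i,l}\in\mathbb R^{k_l}$, where $1\le k_l\le k$. Put $z_{i,l}=(\theta_i,\psi_{i,l})$.

**Definition 2.1 (Regular view).** A map $f_l:\mathbb R^{d+k_l}\to\mathbb R^{m_l}$ is *$(s,L)$-regular* if it is $C^s$ and $L$-bi-Lipschitz, and its derivatives of orders $2,\dots,s$ have norm at most $L$.

As in [1], the data are the points and their local covariances,
$$x_{i,l}=f_l(z_{i,l}),\qquad C_{i,l}=J_l(z_{i,l})J_l(z_{i,l})^T,\qquad J_l=\nabla f_l .$$
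The maps are unknown. The Mahalanobis distance in view $l$ is
$$\mu_l(i,j)=\tfrac12(x_{i,l}-x_{j,l})^T\big(C_{i,l}^\dagger+C_{j,l}^\dagger\big)(x_{i,l}-x_{j,l}).$$

Let $N=n-1$ and $\tau_a=t_{a+1}-t_a$, and write $\Delta_a$ for the increment from sample $a$ to sample $a+1$. The pair of interest consists of the last two samples. We set
$$R=\|\theta_n-\theta_{n-1}\|,\qquad T=\tau_N,\qquad \tau=\max_{a<N}\tau_a,\qquad q=\max\{k+2-n,\,0\},$$
with $\tau=0$ when $n=2$. The goal is to estimate $R^2$.

All probabilities are conditional on $\theta$, which is treated as a parameter. Let $\bar Y_l$ be the $N\times k_l$ matrix with rows $\Delta_a\psi_l/\sqrt{\tau_a}$.

**Assumption (A).** The matrices $\bar Y_1,\dots,\bar Y_\zeta$ are independent. There is $\beta\in(0,1]$ such that $P(\bar Y_l\in B)\ge\beta\gamma(B)$ for every $l$ and every Borel set $B\subseteq\{\|Y\|_F^2\le2kN\}$.

The bounds $k$, $L$ and $\beta$ are assumed known.

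Our estimators have a scale $\varepsilon\in(0,T]$. Put $\sigma_a=\sqrt{\tau_a}$ for $a<N$, and $\sigma_N=\sqrt\varepsilon$. Let $\Theta$ and $Y_l$ have rows $\Delta_a\theta/\sigma_a$ and $\Delta_a\psi_l/\sigma_a$. The Gram matrix of the vectors $\Delta_az_l/\sigma_a$ is
$$G_l=G+Y_lY_l^T,\qquad\text{where } G=\Theta\Theta^T \text{ and } R^2=\varepsilon G_{NN}.\tag{2.1}$$
Let $\Theta'$ consist of the first $N-1$ rows of $\Theta$, and let $V=\|\Theta'\|_F^2$. We also use the observable quantities
$$r_l=\max_i\|x_{i,l}-x_{n-1,l}\|,\qquad \nu_l=\sum_{a=1}^N\|\Delta_ax_l\|^2/\sigma_a^2 .$$

## 3 Multi-View of a Dynamical Process

We first check that (A) covers the model of [1]. The drifts may differ between views, and they may depend on time and on $\theta$.

**Proposition 3.1.** *Suppose that, given $\theta$, the interferences are independent and satisfy $d\psi_l=b_l(t,\psi_l)\,dt+dw_l$. Here $w_l$ is a standard Brownian motion, and $b_l$ is measurable with $\|b_l\|\le b_{\max}$. Then (A) holds with*
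$$\beta=\exp\big(-4b_{\max}\sqrt{kNS}-b_{\max}^2S/2\big),\qquad S=t_n-t_1 .$$

*Proof.* Fix $l$ and condition on $\psi_l(t_1)$. Let $w$ be a Brownian motion started from that point at time $t_1$. Let $E_Y$ denote expectation given that the normalized increments of $w$ are the rows $Y_a$ of $Y$. By Girsanov's theorem and Jensen's inequality, the density of $\bar Y_l$ with respect to $\gamma$ is
$$E_Y\exp\Big(\int b_l\cdot dw-\frac12\int\|b_l\|^2dt\Big)\ \ge\ \exp\Big(E_Y\int b_l\cdot dw-\frac{b_{\max}^2S}2\Big).$$

On $[t_a,t_{a+1}]$ we have the Brownian bridge decomposition
$$dw=d\tilde w+\frac{w(t_{a+1})-w(t)}{t_{a+1}-t}\,dt,$$
where $\tilde w$ is a Brownian motion in the filtration enlarged by the increments [19, Chapter VI]. The integral against $\tilde w$ has conditional mean zero. The mean and variance of the bridge give
$$E_Y\|w(t_{a+1})-w(t)\|\le\frac{t_{a+1}-t}{\sqrt{\tau_a}}\|Y_a\|+\sqrt{k(t_{a+1}-t)} .$$
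Therefore
$$\Big|E_Y\int b_l\cdot dw\Big|\le b_{\max}\sum_a\sqrt{\tau_a}\big(\|Y_a\|+2\sqrt k\big)\le b_{\max}\sqrt S\big(\|Y\|_F+2\sqrt{kN}\big).$$
This is at most $4b_{\max}\sqrt{kNS}$ when $\|Y\|_F^2\le2kN$. ∎

We estimate $G_l$ by second differences of the Mahalanobis distances:
$$[\hat G_l]_{ab}=\frac{\mu_l(a+1,b)+\mu_l(a,b+1)-\mu_l(a+1,b+1)-\mu_l(a,b)}{2\sigma_a\sigma_b}.\tag{3.1}$$
The scales $\sigma_a$ may be very different, so bounding the four remainders separately is not enough. The next proposition uses the cancellation between them.

**Proposition 3.2.** *If $f_l$ is $(3,L)$-regular, then $\|\hat G_l-G_l\|_F\le\eta\,r_l^2\nu_l$, where $\eta$ depends only on $L$. If $f_l$ is affine, then $\hat G_l=G_l$.*

*Proof.* We omit $l$. The $O(\cdot)$ terms below are uniform in $z,z'$, with constants that depend only on $L$. The matrix $\Pi=J^\dagger=(J^TJ)^{-1}J^T$ and its first derivative are bounded, and $(JJ^T)^\dagger=\Pi^T\Pi$. For $h=z'-z$, define
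$$p(z,z')=\Pi(z)\big(f(z')-f(z)\big)-h,\qquad \bar p(z,z')=p(z',z).$$
The Mahalanobis distance between $f(z)$ and $f(z')$ equals $\|h\|^2+\phi(z,z')$, where
$$\phi=\langle h,p-\bar p\rangle+\tfrac12\|p\|^2+\tfrac12\|\bar p\|^2 .$$
For affine $f$ we have $\phi=0$.

Let $\partial$ differentiate in $z$ along a unit vector $v$, and let $\partial'$ differentiate in $z'$ along a unit vector $v'$. The symmetric bilinear map $\Lambda=\Pi(z)\nabla^2f(z)$ is bounded and Lipschitz in $z$. Differentiating $\Pi J=I$ gives $(\partial\Pi)J=-\Lambda[v,\cdot]$. By Taylor's formula,
$$\begin{aligned}
p&=\Pi(z)\big(f(z')-f(z)-J(z)h\big)&&=\tfrac12\Lambda[h,h]+O(\|h\|^3),\\
\partial p&=(\partial\Pi)(z)\big(f(z')-f(z)\big)&&=-\Lambda[v,h]+O(\|h\|^2),\\
\partial'p&=\Pi(z)\big(J(z')-J(z)\big)v'&&=\Lambda[h,v']+O(\|h\|^2),\\
\partial\partial'p&=(\partial\Pi)(z)J(z')v'&&=-\Lambda[v,v']+O(\|h\|).
\end{aligned}$$
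Exchange $(z,v)$ with $(z',v')$ and use the Lipschitz bound on $\Lambda$. This shows that $\bar p$ has the same four expansions. Hence $p-\bar p$ is $O(\|h\|^3)$, its first derivatives are $O(\|h\|^2)$, and its mixed derivative is $O(\|h\|)$.

The exact formulas also show that $p$ and $\bar p$ are $O(\|h\|^2)$, with first derivatives $O(\|h\|)$ and mixed derivatives $O(1)$. The product rule now gives
$$\partial\partial'\phi=O(\|h\|^2).$$

Integrate this bound over $z\in[z_a,z_{a+1}]$ and $z'\in[z_b,z_{b+1}]$, where $\|h\|\le2Lr$. The term $\|h\|^2$ contributes exactly $[G_l]_{ab}$ to (3.1). Thus
$$\big|[\hat G_l-G_l]_{ab}\big|\le O(r^2)\,\frac{\|\Delta_az\|}{\sigma_a}\,\frac{\|\Delta_bz\|}{\sigma_b}.$$
Sum the squares and use $\|\Delta_az\|\le L\|\Delta_ax\|$. ∎

By (2.1), $G$ lies below every $G_l$. Given symmetric estimates $\hat G_l$ and error bounds $e_l$, we take a common lower bound of largest trace:
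$$\hat G\in\arg\max\big\{\operatorname{tr}X:\ 0\preceq X\preceq\hat G_l+e_lI\ \text{ for all }l\big\},\qquad \hat R^2=\varepsilon\hat G_{NN}.\tag{3.2}$$
For $n=2$ and $e_l=\eta r_l^2\nu_l$, this reads
$$\hat R^2=\min_l\big(\mu_l(1,2)+\eta\|x_{1,l}-x_{2,l}\|^4\big).$$
This is the rule of [1], with a bound on the remainder added to each term.

To analyze (3.2), define for $0<u\le1$
$$\mathcal B_l=\big\{Y\in\mathbb R^{N\times k_l}:\ \|Y\|_F^2\le2kN,\ \ \lambda_{\min}(YY^T)\le2qu^2\big\}.$$
For a failure probability $\alpha\in(0,1)$, put
$$\bar\zeta=\frac{\beta\,\zeta}{C_*\big(n^2+\log(1/\alpha)\big)},\tag{3.3}$$
where $C_*$ is a sufficiently large absolute constant.

**Proposition 3.3.** *Assume (A) and*
$$(T/\varepsilon)^{k/2}u^{-q}\le\bar\zeta.\tag{3.4}$$
*Let $\mathcal N_l$ be fixed Borel sets with $\gamma(\mathcal N_l)\le2^{-14}u^q$. Call view $l$ good if $Y_l\in\mathcal B_l\setminus\mathcal N_l$. With probability at least $1-\alpha$, good views exist and the following holds. Whenever $\|\hat G_l-G_l\|_F\le e_l$ for all $l$, every solution of (3.2) satisfies*
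$$\|\hat G-G\|_F\le2^{14}N\Big(qu^2+\max_{l\text{ good}}e_l\Big).$$

*Proof.* **Step 1: $\gamma(\mathcal B_l)\ge u^q/4$.** Appending columns to $Y$ decreases neither $\|Y\|_F$ nor $\lambda_{\min}(YY^T)$, so we may take $k_l=k$. If $q=0$, then $N>k$ and $YY^T$ is singular. Markov's inequality then gives $\gamma(\mathcal B_l)\ge1/2$.

If $q\ge1$, let $U$ be the squared distance from the last row of $Y$ to the span of the other rows. Then $\lambda_{\min}(YY^T)\le U$. Under $\gamma$, the variables $U$ and $\|Y\|_F^2-U$ are independent and chi-squared, with $q$ and $kN-q$ degrees of freedom. Each is at most twice its mean with probability at least $1/2$. Rescaling the Gaussian density gives $\gamma(U\le2qu^2)\ge u^q\gamma(U\le2q)$. The claim follows.

**Step 2: selecting views.** The matrix $\bar Y_l$ is $Y_l$ with its last row multiplied by $\sqrt{\varepsilon/T}\le1$. Hence (A) gives
$$P(Y_l\in B)\ge\beta(\varepsilon/T)^{k/2}\gamma(B)\qquad\text{for }B\subseteq\mathcal B_l .$$
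The law of $Y_l$ is therefore a mixture in which $\gamma(\cdot\mid\mathcal B_l)$ has weight $\beta(\varepsilon/T)^{k/2}u^q/4$. Realize these mixtures with independent coins, and call a view *selected* if it is drawn from this component.

By (3.4) and Chernoff's bound, with probability at least $1-\alpha/3$ the number $M$ of selected views satisfies
$$M\ge C_*\big(n^2+\log(1/\alpha)\big)/8 .$$
Condition on such a selection. For each selected view, choose a unit vector $v_l$ uniformly in the lowest eigenspace of $Y_lY_l^T$. The set $\mathcal B_l$ is invariant under left multiplication by orthogonal matrices. The $v_l$ are therefore independent and uniform on the unit sphere of $\mathbb R^N$.

**Step 3: a small-ball bound.** Fix a symmetric $H\ne0$ with $\operatorname{tr}H\ge0$. Let $\xi$ be a standard Gaussian vector, and put $Z=\xi^TH\xi-\operatorname{tr}H$. Diagonalizing $H$ gives
$$EZ=0,\qquad EZ^2=2\|H\|_F^2=:\omega^2,\qquad EZ^4\le15\omega^4 .$$
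Hölder's inequality yields $E|Z|\ge\omega/4$, so the positive part satisfies $EZ_+\ge\omega/8$. The Paley–Zygmund inequality gives $P(Z\ge\omega/16)\ge2^{-8}$. Also $P(\|\xi\|^2>2^9N)\le2^{-9}$. Thus, with probability at least $2^{-9}$, a uniform unit vector $v$ satisfies
$$v^THv\ge2^{-13}\|H\|_F/N.\tag{3.5}$$

The events (3.5) are half-spaces in the variable $vv^T$, so they form a class of VC dimension at most $n^2$. We use the Vapnik–Chervonenkis theorem [20]. For such a class, a sufficiently large absolute multiple of $n^2+\log(1/\alpha)$ independent samples makes all frequencies accurate to within $2^{-10}$, with probability at least $1-\alpha/3$. On this event, for every $H$ as above, at least $2^{-10}M$ selected views satisfy (3.5).

By Step 1, a selected view lies in $\mathcal N_l$ with probability at most $2^{-12}$. By Hoeffding's inequality, at most $2^{-11}M$ of them do so, with probability at least $1-\alpha/3$. So, with total probability at least $1-\alpha$, every such $H$ satisfies (3.5) at the vector $v_l$ of some good view.

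**Step 4: the program.** The feasible set of (3.2) is compact. It contains $G$, because $G\preceq G_l\preceq\hat G_l+e_lI$. Hence a solution exists, and $H=\hat G-G$ has $\operatorname{tr}H\ge0$. The constraints give $H\preceq Y_lY_l^T+2e_lI$ for all $l$. If $H\ne0$, the good view from Step 3 yields
$$2^{-13}\|H\|_F/N\le v_l^THv_l\le2qu^2+2e_l .\qquad∎$$

The resulting rate is
$$\mathcal E_q(\zeta)=T\zeta^{-2/q}+\big(T^{k/2}/\zeta\big)^{4/(k+q)},$$
where the first term is omitted when $q=0$. In particular,
$$\mathcal E_k(\zeta)=2T\zeta^{-2/k},\qquad \mathcal E_0(\zeta)=\big(T\zeta^{-2/k}\big)^2 .$$
For fixed $T$ and $2\le n\le k+2$, the rate is of order $\zeta^{-4/(2k+2-n)}$.

**Theorem 3.4.** *Let the views be $(3,L)$-regular, assume (A), and let $\bar\zeta\ge1$. Compute (3.2) from (3.1), with*
$$e_l=\eta r_l^2\nu_l,\qquad \varepsilon=\min\big\{T,\ (T^{k/2}/\bar\zeta)^{2/(k+q)}\big\}.$$
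*Then, with probability at least $1-\alpha$,*
$$|\hat R^2-R^2|\le C(1+V)^2\big(R^4+\tau^2+\mathcal E_q(\bar\zeta)\big),$$
*where $C$ depends only on $n,k,L$. If the views are affine and $n\ge k+2$, then taking $e_l=0$ gives $\hat G=G$ with probability at least $1-\alpha$.*

*Proof.* We first choose $u$.

- If $q=0$, take $u=1$.
- If $q\ge1$ and $\varepsilon=T$, take $u=\bar\zeta^{-1/q}$.
- If $q\ge1$ and $\varepsilon<T$, take $u=\sqrt\varepsilon$.

In each case (3.4) holds with equality. Moreover, $q\varepsilon u^2\le q\,\mathcal E_q(\bar\zeta)$ and $\varepsilon^2\le\mathcal E_q(\bar\zeta)$.

Apply Proposition 3.3 with $\mathcal N_l=\emptyset$. Proposition 3.2 shows that the $e_l$ are valid error bounds. A good view has $\|Y_l\|_F^2\le2kN$, so
$$\sum_a\frac{\|\Delta_az_l\|^2}{\sigma_a^2}\le V+\frac{R^2}\varepsilon+2kN,\qquad \sum_a\|\Delta_az_l\|^2\le\tau V+R^2+2kN(\tau+\varepsilon).$$
Since $f_l$ is Lipschitz, it follows that
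$$\varepsilon\nu_l\le C(1+V)(R^2+\varepsilon),\qquad r_l^2\le C(1+V)(R^2+\varepsilon+\tau).\tag{3.6}$$
Consequently,
$$|\hat R^2-R^2|\le\varepsilon\|\hat G-G\|_F\le Cq\varepsilon u^2+C(1+V)^2(R^2+\varepsilon+\tau)^2,$$
which proves the bound. In the affine case, $e_l=0$ is a valid error bound. With $q=0$, Proposition 3.3 then gives $\hat G=G$. ∎

The event in Proposition 3.3 does not involve the maps. The theorem therefore holds even if the maps are chosen after the interferences. To treat all the pairs of a dataset at once, divide $\alpha$ by their number. Only the logarithm in (3.3) changes.

**Algorithm 3.1: Semidefinite consensus**

*Input:* points $x_{i,l}$, covariances $C_{i,l}$, times $t_i$, and a kernel width $\epsilon_K$.

*Output:* the affinity of the last two samples.

1. Choose $\varepsilon$ as in Theorem 3.4.
2. In each view, compute $\hat G_l$ by (3.1) and set $e_l=\eta r_l^2\nu_l$.
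3. Solve (3.2) and return $\exp(-\hat R^2/\epsilon_K)$.

Step 2 costs $O(nm_l^3+n^2m_l^2)$ operations in view $l$. The program has $N(N+1)/2$ unknowns and $\zeta+1$ constraints of size $N\times N$.

## 4 Data with Smoother Views

The Mahalanobis distance has a fourth-order remainder even for analytic maps. Proposition 3.3, however, accepts any estimate of $G_l$ with a known error bound. We now construct a more accurate one. In this section the views are $(s,L)$-regular with $s\ge3$, and constants may depend on $s,d,k,n,L$.

Fix a view and omit $l$. Let $C_{n-1}=U\Sigma U^T$ be a reduced eigendecomposition, and whiten the points:
$$F=\Sigma^{-1/2}U^T,\qquad y_i=F(x_i-x_{n-1})\in\mathbb R^{d+k_l}.$$
Then $\|F\|\le L$, and $Q=FJ(z_{n-1})$ is an orthogonal matrix.

Let $h=\max_{i<n}\|y_i\|$. Define $\lambda$ as the largest number in $[0,1]$ such that
$$\sum_{i<n}P(y_i/h)^2\ge\lambda^2\int_{\|y\|\le1}P(y)^2\,dy\tag{4.1}$$
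for all polynomials $P$ of degree at most $s-2$. Set $\lambda=0$ if $h=0$. The number $\lambda$ is observable. It is invariant under orthogonal maps and dilations of the points, and it is continuous where $h>0$.

For a field $\mathsf M$ of positive definite matrices, the Christoffel map $\Gamma_{\mathsf M}$ is defined by
$$2\langle\mathsf M\,\Gamma_{\mathsf M}[v,w],\xi\rangle=w^T(\partial_v\mathsf M)\xi+v^T(\partial_w\mathsf M)\xi-v^T(\partial_\xi\mathsf M)w .$$

**Algorithm 4.1: High-order Gram matrix of one view**

*Input:* the points and covariances of the view, the scales $\sigma_a$, and a threshold $r_0$.

*Output:* the matrix $\hat G_l$.

1. If $r\ge r_0\lambda$, return $\hat G_l=0$.
2. By least squares, fit a matrix polynomial $\hat{\mathsf M}$ of degree at most $s-2$ to the values $(FC_iF^T)^{-1}$ at the points $y_i$, $i<n$.
3. Along the polygon $y(t)$ through $y_1,\dots,y_n$, solve the linear equation
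$$\hat A'=\hat A\;\Gamma_{\hat{\mathsf M}}(y)[y',\cdot],$$
with $\hat A=I$ at the vertex $y_{n-1}$.
4. Let $\hat\delta_a$ be the integral of $\hat Ay'$ over the $a$th edge. Return the Gram matrix of the vectors $\hat\delta_a/\sigma_a$.

**Proposition 4.1.** *There are constants $r_0\in(0,1]$ and $\eta_s$ for which Algorithm 4.1 is well defined and*
$$\|\hat G_l-G_l\|_F\le e_l:=\eta_s\min\{1,r_l/\lambda_l\}^{s-1}\nu_l.\tag{4.2}$$
*The minimum is read as $1$ when $\lambda_l=0$.*

*Proof.* If the algorithm stops in step 1, the error is $\|G_l\|_F\le\operatorname{tr}G_l\le L^2\nu$. So (4.2) holds once $\eta_s\ge L^2r_0^{1-s}$. Assume from now on that $r<r_0\lambda$.

The map $z\mapsto F(f(z)-x_{n-1})$ has the orthogonal derivative $Q$ at $z_{n-1}$, and its derivatives up to order $s$ are bounded. By the inverse function theorem, it has a local inverse $g$ on a ball of fixed radius about $0$, with bounded derivatives up to order $s$. We have $\|z_i-z_{n-1}\|\le Lr$ and $\|y_i\|\le Lr$. For small $r_0$, it follows that $g(y_i)=z_i$ for all $i$. The field $\mathsf M=(\nabla g)^T\nabla g$ has bounded derivatives up to order $s-1$, and
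$$\mathsf M(0)=I,\qquad \mathsf M(y_i)=(FC_iF^T)^{-1}.$$

Let $\mathsf M_0$ be the Taylor polynomial of $\mathsf M$ at $0$ of degree $s-2$. For $i<n$, the residuals $\mathsf M(y_i)-\mathsf M_0(y_i)$ are $O(h^{s-1})$. The values of $\hat{\mathsf M}-\mathsf M_0$ at these points are an orthogonal projection of the residuals, so they are also $O(h^{s-1})$. By (4.1), the coefficients of degree $j$ in $\hat{\mathsf M}-\mathsf M_0$ are $O(h^{s-1-j}/\lambda)$. Since $h\le Lr$, on the ball $\|y\|\le Lr$ we obtain
$$\|\hat{\mathsf M}-\mathsf M\|\le Cr^{s-1}/\lambda,\qquad\|\nabla\hat{\mathsf M}-\nabla\mathsf M\|\le Cr^{s-2}/\lambda .$$
Both bounds are at most $Cr_0$. For small $r_0$, we therefore have $\hat{\mathsf M}\succeq I/2$ on this ball. Both Christoffel maps are bounded there, and
$$\|\Gamma_{\hat{\mathsf M}}-\Gamma_{\mathsf M}\|\le Cr^{s-2}/\lambda .$$

Substituting $\mathsf M=(\nabla g)^T\nabla g$ in the definition of $\Gamma_{\mathsf M}$ gives
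$$\nabla^2g[v,w]=\nabla g\;\Gamma_{\mathsf M}[v,w].$$
Hence $A(t)=Q\nabla g(y(t))$ solves the equation of step 3 with $\mathsf M$ in place of $\hat{\mathsf M}$, and with the same initial value. The polygon stays in the ball and has length at most $2nLr$. Grönwall's inequality gives $\|\hat A-A\|\le Cr^{s-1}/\lambda$.

The integral of $Ay'$ over the $a$th edge is $Q\Delta_az$. Thus
$$\|\hat\delta_a-Q\Delta_az\|\le C(r/\lambda)^{s-1}\|\Delta_ax\| .$$
Since $Q$ is orthogonal and $r/\lambda\le1$, taking inner products yields (4.2). ∎

**Theorem 4.2.** *Let the views be $(s,L)$-regular with $s\ge3$, assume (A), and let $\bar\zeta\ge1$. Suppose that $\tau_a=\tau$ for $a<N$, and that*
$$n\ge1+\binom{d+k+s-2}{s-2}.$$
*Compute (3.2) from Algorithm 4.1 and (4.2), with $\varepsilon=T\bar\zeta^{-2/k}$. For almost every $\Theta'$ there is a finite constant $C=C(\Theta',s,d,k,n,L)$ such that, with probability at least $1-\alpha$,*
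$$|\hat R^2-R^2|\le C\Big(R^{s+1}+\tau^{(s+1)/2}+\big(T\bar\zeta^{-2/k}\big)^{(s+1)/2}\Big).$$

*Proof.* Here $n\ge k+2$, so $q=0$, and (3.4) holds with $u=1$.

Consider the points $\bar z_i=(z_{i,l}-z_{n-1,l})/\sqrt\tau$ for $i<n$. The last one is $0$. The others depend linearly and bijectively on $\Theta'$ and the first $N-1$ rows of $Y_l$.

The number of these points is at least the dimension of the space of polynomials in (4.1). Some maximal minor of their Vandermonde matrix is therefore a non-zero polynomial in their coordinates. Fixing one point at $0$ does not affect this, because the polynomial space is translation invariant. By Fubini's theorem, for almost every $\Theta'$ and every $k_l\le k$, the constant $\lambda(\bar z)$ of this configuration is positive for almost every $Y_l$.

Fix such a $\Theta'$. Choose compact sets $\mathcal K_l$, depending on $l$ only through $k_l$, and a number $\lambda_0>0$ such that
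$$\gamma(\mathcal K_l)\ge1-2^{-14},\qquad \lambda(\bar z)\ge2\lambda_0\ \text{ for }Y_l\in\mathcal K_l .$$
Apply Proposition 3.3 with $\mathcal N_l$ equal to the complement of $\mathcal K_l$.

In a good view, Taylor's formula gives $Q^Ty_i/\sqrt\tau=\bar z_i+O(\sqrt\tau)$ for $i<n$. By compactness and the continuity and invariance of $\lambda$, there is $\tau_0>0$ such that $\lambda_l\ge\lambda_0$ in every good view when $\tau\le\tau_0$. In that case (3.6) gives
$$\min\{1,r_l/\lambda_l\}\le C(R^2+\varepsilon+\tau)^{1/2}.$$
If $\tau>\tau_0$, the same bound holds with $C=\tau_0^{-1/2}$.

Using (3.6) once more, we get $\varepsilon e_l\le C(R^2+\varepsilon+\tau)^{(s+1)/2}$ in every good view. Propositions 3.3 and 4.1 finish the proof. ∎

In [1], $\theta$ is itself an Itô process with bounded drift. Girsanov's theorem and the Cauchy–Schwarz inequality then give $P(\Theta'\in B)\le C\gamma(B)^{1/2}$, uniformly in the sampling times. So $V$ and the constant of Theorem 4.2 are bounded in probability, uniformly in $\tau$, $T$ and $\zeta$.

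## 5 Limits on the Accuracy

In this section $k_l=k$. If $w$ is Gaussian in $\mathbb R^j$ with covariance $tI$, $t\ge T$, then bounding one coordinate at a time gives
$$P(\|w-y\|\le\rho)\le(\rho^2/T)^{j/2}\qquad\text{for every }y.\tag{5.1}$$

Take Brownian interferences and identity maps. The rule of [1] then has error $\min_l\|\Delta_N\psi_l\|^2$. By (5.1), this exceeds $T(2\zeta)^{-2/k}$ with probability at least $1/2$. The faster rates above therefore require a different estimator. The next theorem applies to every function of the data at $t_1,\dots,t_n$.

**Theorem 5.1.** *Let $s\ge3$ and $K\ge0$. There is $c=c(s,K,k,n)>0$ such that the following holds for every estimator $\hat R^2$.*

*(a) Let the interferences be independent standard Brownian motions started at $0$ at time $t_1$. Suppose that $(t_{n-1}-t_1)\log(2\zeta)\le cT\zeta^{-2/k}$. For every $\Theta'$, there are a consensus with this $\Theta'$ and a fixed $(s,2)$-regular map, shared by all views, such that*
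$$P\Big(|\hat R^2-R^2|>KR^{s+1}+c\big(T\zeta^{-2/k}\big)^{(s+1)/2}\Big)\ge\frac14 .$$
*This remains true if the estimator is also given the Jacobians and the cross-covariances at the samples.*

*(b) Let $s=3$ and $n\le k+1$. There are a consensus with $V=0$, interferences satisfying (A) with $\beta=1/2$, and $(3,2)$-regular maps that may depend on the interferences, such that*
$$P\big(|\hat R^2-R^2|>KR^4+c\,\mathcal E_q(\zeta)\big)\ge\frac14 .$$

*Proof.* Fix a unit vector $e\in\mathbb R^d$. Fix a smooth function $\chi$ that equals $1$ on the ball of radius $1/2$ and vanishes outside the unit ball. For $0<\rho\le1$ and $\psi_*\in\mathbb R^k$, define
$$f^\pm(\theta,\psi)=\Big(\theta\pm\kappa\rho^s\chi\big((\psi-\psi_*)/\rho\big)e,\ \psi\Big).\tag{5.2}$$
Choose $\kappa=\kappa(s,K,k)>0$ so small that all these maps are $(s,2)$-regular, $3\kappa^2\le1$, and $K(2\kappa)^{s+1}\le\kappa^2/2$.

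Put $R_0=\kappa\rho$ and $R_1=\kappa\rho+\kappa\rho^s$. Then
$$2\kappa^2\rho^{s+1}<R_1^2-R_0^2\le\rho^{s+1},\qquad KR_j^{s+1}\le\kappa^2\rho^{s+1}/2\quad(j=0,1).$$
The two intervals with centers $R_j^2$ and radii $KR_j^{s+1}+\kappa^2\rho^{s+1}/2$ are therefore disjoint. It suffices to couple two models, with $R=R_0$ and $R=R_1$, whose data agree with probability at least $1/2$. The estimator then misses the correct interval with probability at least $1/4$ in one of them.

**(a)** Take $\rho=\sqrt T(4\zeta)^{-1/k}$ and $\psi_*=0$. Model 0 has identity maps and $\theta_n=\theta_{n-1}+R_0e$. Model 1 has the map $f^+$, the same interferences and the same $\theta_n$. Its other consensus values are shifted by $-\kappa\rho^se$. Both models have the same $\Theta'$.

The data agree, and all Jacobians at the samples equal $I$, provided that every view satisfies
$$\|\psi_{n,l}\|>\rho\qquad\text{and}\qquad\max_{i<n}\|\psi_{i,l}\|\le\rho/2 .$$
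In one view, the first condition fails with probability at most $1/(4\zeta)$, by (5.1). The second is automatic if $n=2$. Otherwise, the reflection principle bounds its failure probability by
$$2k\exp\Big(-\frac{\rho^2}{8k(t_{n-1}-t_1)}\Big)\le2k(2\zeta)^{-1/(128kc)}.$$
This is at most $1/(4\zeta)$ for small $c$. A union bound over the views proves (a).

**(b)** In model $j$, let $\theta_1=\dots=\theta_{n-1}=0$ and $\theta_n=R_je$. Take $\rho^4=c_1\mathcal E_q(\zeta)$, where $c_1\le1/2$ is chosen below.

Let $\psi=(\psi_1,\dots,\psi_n)$ be a Brownian sample. Its first $n-2=k-q$ increments almost surely span a space of codimension $q$. Let $w^\perp$ be the component of the last increment orthogonal to that space. Call $\psi$ *bad* if
$$\|w^\perp\|\le\rho^2\qquad\text{and}\qquad\min_{i<n}\|\psi_n-\psi_i\|\le\rho .$$
Given the earlier samples, the two components of the last increment are independent. Applying (5.1) to each gives
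$$P(\psi\text{ is bad})\le n(\rho^4/T)^{q/2}\min\big\{1,(\rho^2/T)^{(k-q)/2}\big\}.$$
If the first term of $\mathcal E_q$ is the larger one, use the first entry of the minimum. Otherwise use the second. In both cases, the probability is at most $n\sqrt{2c_1}/\zeta$. Choose $c_1$ to make this at most $1/(2\zeta)$.

Let $\mathcal D_j(\psi)$ be the data of a view with consensus $j$, interference $\psi$ and the identity map. If $\psi$ is not bad, then consensus $1-j$ can also produce $\mathcal D_j(\psi)$, in one of two ways.

- If $\min_{i<n}\|\psi_n-\psi_i\|>\rho$, keep $\psi$. Use the map (5.2) with $\psi_*=\psi_n$ and the appropriate sign.
- Otherwise $\|w^\perp\|^2>\rho^4\ge R_1^2-R_0^2$. Rescale $w^\perp$ so that $R^2+\|w^\perp\|^2$ is unchanged when $R_j$ is replaced by $R_{1-j}$. All the distances between the $n$ latent points are then unchanged. Use as the map an isometry that carries the new points to the old ones.

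For each view, draw an independent Brownian sample $\psi_l$ and an independent fair bit $j_l$. If $j_l=j$ or $\psi_l$ is bad, model $j$ uses $\psi_l$ and the identity map. Otherwise it produces $\mathcal D_{j_l}(\psi_l)$ as above.

Both models satisfy (A) with $\beta=1/2$. With probability at least $1/2$ no sample is bad, and then both models show $\mathcal D_{j_l}(\psi_l)$ in every view. ∎

If only the second construction is used, the same proof gives the lower bound $cT\zeta^{-2/q}$ with affine maps. Under (A) with $\beta\le1/2$, the condition $n\ge k+2$ for exact recovery in Theorem 3.4 is thus sharp.

The term $R^{s+1}$ is also necessary. Suppose that $0<R\le1$ and that $\theta_1,\dots,\theta_{n-1}$ lie within $R/2$ of $\theta_{n-1}$. Use a bump as in (5.2), but in the variable $\theta$, centered at $\theta_n$ and of radius $R/2$. It moves $\theta_n$ away from $\theta_{n-1}$ by $cR^s$, and it changes neither the other points nor the Jacobians at the samples. Two values of $R^2$ that differ by at least $cR^{s+1}$ then produce identical data for every $\zeta$.

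## 6 An Example with Scalar Interference

The constant $C_*$ obtained in Proposition 3.3 is large. A direct calculation shows that few views can suffice. Take $k=1$, as in the first experiment of [1], with Brownian interferences and affine views. Use $n=3$, $\varepsilon=T$ and $e_l=0$.

The kernel of $Y_lY_l^T$ is spanned by $v_l=(\cos\varphi_l,\sin\varphi_l)$, where the angles are independent and uniform. We can write $I=\sum_lc_lv_lv_l^T$ with $c_l\ge0$ exactly when the origin lies in the convex hull of the points $(\cos2\varphi_l,\sin2\varphi_l)$. By Wendel's formula [21], this has probability $1-\zeta2^{1-\zeta}$.

On this event, $H=\hat G-G$ satisfies
$$0\le\operatorname{tr}H=\sum_lc_l\,v_l^THv_l .$$
Each term is non-positive, because $H\preceq Y_lY_l^T$. So $v_l^T(Y_lY_l^T-H)v_l=0$ whenever $c_l>0$, and positive semidefiniteness gives $Hv_l=0$. These vectors span the plane, so $H=0$.

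With ten views and one extra sample, the distance is therefore recovered exactly with probability above $0.98$, in any dimension $d$. The minimum rule almost surely overestimates it for every finite $\zeta$.

## 7 Conclusions

The limit theorem of [1] is the two-sample case of a family of finite-sample bounds. Taking the minimum in the semidefinite order squares the error due to the interference, at the cost of $k$ extra samples that are close in time. For smoother views, a fixed number of such samples also removes the fourth-order remainder. The resulting rate $\zeta^{-(s+1)/k}$ is optimal.

Several questions remain open. We do not know whether the terms in $\tau$, or the number of samples in Theorem 4.2, are optimal. For $n\le k+1$, the lower bound uses the full class (A), so a known interference law may allow a faster rate. The lower bounds do not cover estimators that also use the record between the two samples of the pair. Finally, the covariances are exact here, as in the main result of [1], and the effect of estimating them remains to be analyzed.
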